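# On Ranking Proofs and Genuine Lower Bounds for #QBF

Claude

*Autonomous unpublished manuscript*

## Abstract

The #QBF problem asks how many winning strategies a quantified Boolean formula has. Chede, Chew, Krishan and Shukla recently introduced the #QBF proof system Q-MICE and separated it exponentially from naive enumeration and from the expansion system ∀Exp+MICE. They asked for a genuine lower bound for Q-MICE.

We introduce Q-RANK, a system that certifies a count by ranking and unranking the winning strategies with circuits. It p-simulates all three earlier systems, when counts are written explicitly and side conditions are proved in extended Frege and extended Frege+∀red. A single family of linear-size ∃∀∃ formulas has polynomial-size Q-RANK proofs and needs size $2^{\Omega(n)}$ in each of the three. The Q-MICE lower bound is unconditional and genuine: it holds with free side conditions and a #SAT oracle, and after adding caching and decomposition.

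We also show that Q-RANK is polynomially bounded if and only if extended Frege is polynomially bounded and PSPACE ⊆ P/poly. Finally, we confirm the conjecture that propositional XOR-PAIRS is hard for Q-MICE.

## 1 Introduction

A proof system for #QBF certifies the number of winning strategies of the existential player. A single strategy may have an exponentially large table, so certificates for #SAT do not transfer directly. Chede, Chew, Krishan and Shukla [8] gave the first three systems for the problem. Their naive system lists the strategies. Their system ∀Exp+MICE expands the universal variables and applies the #SAT system MICE [12, 5]. Their line-based system Q-MICE adds and multiplies the counts of subproblems.

The separation theorem of [8, Theorem 17] gives formulas that are easy for Q-MICE and exponentially hard for the other two systems. It does not provide a simulation, and we show that Q-MICE and ∀Exp+MICE are in fact incomparable (Corollary 13). The same paper leaves open a genuine lower bound for Q-MICE, meaning one that is not inherited from propositional reasoning.

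Our main contribution is the system Q-RANK (Section 3), which p-simulates all three systems and is exponentially separated from each of them (Theorem 15). A Q-RANK proof describes a bijection between the winning strategies and $\{0,\dots,k-1\}$, and accesses a strategy only by playing against it. The simulations assume explicitly written counts, as in [8]. They allow side proofs in extended Frege and extended Frege+∀red, which cover those used in [8]. A superpolynomial lower bound for Q-RANK would require either a superpolynomial lower bound for extended Frege or a proof that PSPACE ⊄ P/poly (Theorem 7).

The separation rests on a new lower bound technique (Theorem 11). Consider the counts that remain after the outer existential block has been assigned. Every odd prime among them costs a line that still contains a universal variable. This holds for any side proofs and any representation of integers, and also with a #SAT oracle, caching and decomposition. It yields the genuine lower bound asked for in [8]. A separate, simpler argument proves the conjecture of [8] on XOR-PAIRS (Corollary 13).

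**Related work:** The closest predecessor of Q-RANK is the #SAT system CLIP of Chede, Chew and Shukla [9], whose circuits compute running counts of models. Those circuits read a whole assignment, whereas ours must rank a strategy from a few plays. Ranking as a computational task was studied by Goldberg and Sipser [13], and our numbering of sums and products is the classical one [15]. Theorem 7 is modelled on the corresponding results for extended Frege+∀red [3] and CLIP [9]. Using oracles to discount propositional hardness is due to Chen [10] and to Beyersdorff, Hinde and Pich [4]. Our hard formulas use an equality test between two blocks, as do those of [2]. The caching and decomposition rules are motivated by the solver d4-QBF [7].

## 2 Preliminaries

Let $\Phi=Q.\phi$ be a closed prenex QBF with a CNF matrix. For an existential variable $e$, let $L(e)$ be the set of universal variables to its left. A **strategy** $S$ consists of a Boolean function $S_e$ of $L(e)$ for each $e$. For a complete universal assignment $u$, we write $S(u)$ for the response to $u$. The strategy is **winning** if $\phi(u,S(u))=1$ for all $u$, and $\#\Phi$ is the number of winning strategies. A **partial strategy** $A$ provides such functions, as circuits, only for the variables in $\mathit{vars}(A)$.

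The nodes of the **assignment tree** are the assignments $\alpha$ to initial segments of the prefix. At a leaf, the count $\#(\Phi|_\alpha)$ is the value of $\phi$. At an existential node it is the sum of the children's counts, and at a universal node it is their product.

A #QBF proof system is a Cook–Reckhow proof system for the pairs $(\Phi,k)$ with $k=\#\Phi$ written in binary or decimal. It is **polynomially bounded** if every such pair has a proof of size polynomial in $|\Phi|+\log(k+2)$. One system **p-simulates** another if proofs in the second can be translated into proofs in the first in polynomial time.

**Example 1.** Let $x,u$ be $n$-bit numbers and $z$ an $(n+1)$-bit number. Define
$$\mathrm{SQ}_n:=\exists x\,\forall u\,\exists z\,\exists t\;.\;\; z\le 2x\cdot[u=x],$$
where $[u=x]$ is 1 if $u=x$ and 0 otherwise. The matrix is the Tseitin encoding of a circuit of size $O(n)$ for this inequality, with gate variables $t$. It is a 3-CNF with $O(n)$ clauses, and it determines $t$ from $x,u,z$.

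A winning strategy chooses a value $a$ for $x$. It answers $u=a$ with some $z=b\le 2a$, and every other $u$ with $z=0$. Hence
$$\#(\mathrm{SQ}_n|_{x=a})=2a+1,\qquad \#\mathrm{SQ}_n=\sum_{a<2^n}(2a+1)=4^n .$$

*The system Q-MICE* [8]. Lines are claims $(\Phi|_\rho,A,c)$, where $\rho$ is a partial universal assignment and $A$ is a partial strategy. The **residual** of the claim is obtained by substituting $A$ and then $\rho$ into the matrix, and deleting their variables from the prefix. The claim is **valid** if its residual has count $c$. A proof ends in $(\Phi,\emptyset,k)$ and uses the following rules, all of which are sound.

- **Axiom.** Given a proof that the residual matrix is a tautology, derive $(\Phi|_\rho,A,2^\ell)$, where $\ell=\sum_{e\notin \mathit{vars}(A)}2^{|L(e)\setminus \mathit{vars}(\rho)|}$.
- **Join.** From $(\Phi|_{\rho\cup\{y=b\}},A,c_b)$ for $b=0,1$, derive $(\Phi|_\rho,A,c_0c_1)$. Every variable in a block left of the universal variable $y$ must belong to $\mathit{vars}(\rho)\cup\mathit{vars}(A)$.
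- **Composition.** From $(\Phi|_\rho,A_j,c_j)$ for $j=1,\dots,r$, where $r\ge0$, derive $(\Phi|_\rho,A,\sum_jc_j)$. The $A_j$ have a common domain and contain $A$ syntactically. For $j\ne l$, the proof supplies a witness $w_{jl}$ extending $\rho$ at which $A_j$ and $A_l$ disagree.

Write $D=\mathit{vars}(A_j)\setminus\mathit{vars}(A)$. A composition must have one of three forms:

- (a) all $A_j$ are complete strategies and all $c_j=1$;
- (b) $r=1$;
- (c) every variable in a block left of a member of $D$ belongs to $\mathit{vars}(\rho)\cup\mathit{vars}(A_j)$.

It also needs a refutation of the **absence of models statement**
$$\Psi:=\exists\alpha_1\dots\alpha_r\,Q_\rho\,.\;\phi\wedge\rho\wedge\bigwedge_{e\in \mathit{vars}(A)}(e\leftrightarrow A_e)\wedge\bigwedge_{j}\Big(u=\alpha_j\to\bigvee_{e\in D}e\ne A_{j,e}(\alpha_j)\Big).$$
Here $Q_\rho$ makes the variables of $\rho$ existential, and the $\alpha_j$ range over universal assignments extending $\rho$. The falsity of $\Psi$ says that every winning strategy of the conclusion's residual follows one of the $A_j$.

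*The other systems of* [8]. A **naive** proof amounts to $k$ axioms with complete strategies, followed by one composition of form (a). For a #SAT system $\mathcal P$, a **∀Exp+$\mathcal P$** proof writes out the matrix under every universal assignment and counts the models of the resulting CNF in $\mathcal P$. The variables of this CNF are the entries of the tables of the functions $S_e$.

We write eFrege for extended Frege, and let it operate on circuits. To construct eFrege proofs we use the theory $S^1_2$, with symbols for polynomial-time functions. This theory proves the elementary facts about binary arithmetic and circuit evaluation. It also has induction for coNP statements along sequences of polynomial length.

**Fact 2** ([11, 6]; see [14, Chapter 9]). $S^1_2$ proves the soundness of eFrege. If $g$ is a polynomial-time function and $S^1_2$ proves that every value of $g$ is a tautology, then an eFrege proof of $g(z)$ can be computed from $z$ in polynomial time.

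**Fact 3** (formalised strategy extraction [3]). From an eFrege+∀red refutation of a QBF, one can compute in polynomial time circuits $H$ forming a strategy for the universal player, and an eFrege proof that every play following $H$ falsifies the matrix.

## 3 A Ranking-based #QBF Proof System: Q-RANK

### 3.1 Proofs in Q-RANK

A **query circuit** is a Boolean circuit with additional oracle gates. When it is run with a strategy $S$, each oracle gate receives a universal assignment $u$ and returns $S(u)$. We indicate the strategy by a superscript.

Statements about query circuits become propositional through Ackermann's reduction [1]. Let $u^1,\dots,u^q$ be the inputs of all oracle gates in the statement. Replace their outputs by fresh variables $x^1,\dots,x^q$, and add the hypothesis
$$\bigwedge_{j<l}\ \bigwedge_e\big(u^j|_{L(e)}=u^l|_{L(e)}\to x^j_e=x^l_e\big).\tag{1}$$

The answers of any strategy satisfy (1). Conversely, any list $\tau$ of pairs $(u^j,x^j)$ defines a strategy $S_\tau$: on input $u$, the variable $e$ takes its value from the first pair that agrees with $u$ on $L(e)$, and is 0 if there is none. If (1) holds, then $S_\tau$ reproduces all the listed answers. So the translation is a tautology exactly when the statement holds for all strategies.

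Since $S_\tau$ is computable in polynomial time from $\tau$, this argument works in $S^1_2$. To prove there that the translation is a tautology, it suffices to prove the statement for all $S_\tau$.

**Definition 4 (Q-RANK).** A Q-RANK proof of $(\Phi,k)$ contains:

- an **enumerator** $E$, consisting of a circuit $E_e$ for each existential variable $e$, whose inputs are a binary index $i$ and the variables $L(e)$;
- a **ranker** $R$, a query circuit with no inputs that outputs an index;
- a **tester** $T$, a query circuit that maps universal assignments to universal assignments.

Indices have a common bit length, large enough to hold $k$. The proof also contains eFrege proofs of the following two statements, the second translated as above:

- **(R1)** If $i<k$, then $\phi(u,E(i,u))=1$ and $R^{E(i,\cdot)}=i$.
- **(R2)** If $\phi(w,S(w))=1$ for $w=T^S(v)$, then $R^S<k$ and $S(v)=E(R^S,v)$.

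In (R1), the oracle gates of $R$ are replaced by copies of $E(i,\cdot)$.

Intuitively, $E$ compresses the list in a naive proof, and $R$ locates a strategy in that list. If $S$ differs at $v$ from the entry found, then $T$ exhibits a play that $S$ loses. In Example 1, the strategy $(a,b)$ will receive the index $a^2+b$, which two queries suffice to find.

The next lemma shows that few queries suffice for every QBF.

**Lemma 5.** Let $\#\Phi=k$. Suppose that a circuit of size $s$ computes $N(\alpha)=\min(\#(\Phi|_\alpha),k+1)$ for all nodes $\alpha$. Then there are $E,R,T$ of size polynomial in $|\Phi|+\log(k+2)+s$ for which (R1) and (R2) are true.

*Proof.* Call a node *live* if it and all its ancestors have positive count. Counts do not increase along a path of live nodes. Thus $N$ is the exact count at live nodes and at their children.

Number the winning strategies below each live node $\alpha$ by $0,\dots,N(\alpha)-1$, as follows.

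- At a leaf, the number is 0.
- At an existential node, the move $b$ followed by substrategy $r$ has number $bN(\alpha0)+r$.
- At a universal node, the pair of substrategies $(r_0,r_1)$ has number $r_0+N(\alpha0)r_1$.

The enumerator decodes $i$ along the play. To produce $e$, it reads only the universal variables in $L(e)$.

The ranker explores the tree of $S$ level by level, and expands only nodes with $N\ge2$. At a universal node it visits both children. At an existential node it finds the move of $S$ by one query and visits that child. If it visits a node with $N=0$, it aborts and outputs 0. Otherwise it gives number 0 to each unexpanded node and computes the number of the root by the rules above. For a winning $S$, the result is the number of $S$. This proves (R1).

To bound the size of $R$, consider the product of $N$ over the visited nodes that have not yet been expanded. It starts at $k$ and never increases. Until an abort, all its factors are positive. Hence, for $k\geq1$, at most $\log_2k$ nodes are expanded on each level. For $k=0$ the ranker aborts at once.

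The tester runs the ranker and also follows the play of $S$ on $v$. Suppose that either meets a node with $N=0$. The tester then continues from that node against $S$, choosing a child with $N=0$ at each universal node. This ends in a falsifying leaf, whose universal assignment the tester outputs, and (R2) holds.

If no such node is met, the tester outputs $v$. In this case $R^S<k$, and $E(R^S,\cdot)$ is a winning strategy that makes the moves of $S$ at all expanded nodes. The play on $v$ leaves the expanded part at a node with $N=1$. From there on, each existential node of the play has exactly one child of positive count, and both strategies choose it. Hence $S(v)=E(R^S,v)$. ∎

**Theorem 6.** Q-RANK is a sound and complete #QBF proof system, and its proofs can be checked in polynomial time.

*Proof.* The checker inspects the inputs of each $E_e$, constructs two propositional statements and checks their eFrege proofs. By (R1), the map $i\mapsto E(i,\cdot)$ injects $\{0,\dots,k-1\}$ into the winning strategies. A winning strategy satisfies the hypothesis of (R2) for every $v$, so the map is also onto. Completeness follows from Lemma 5 and the completeness of eFrege. ∎

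**Theorem 7.** Q-RANK is polynomially bounded if and only if eFrege is polynomially bounded and PSPACE ⊆ P/poly.

*Proof.* The value $N(\alpha)$ is computable from $(\Phi,k,\alpha)$ in polynomial space: evaluate the tree depth first, truncating every result at $k+1$. If PSPACE ⊆ P/poly, Lemma 5 therefore gives tautologies (R1) and (R2) of polynomial size. If eFrege is polynomially bounded, they have short proofs.

Conversely, suppose that Q-RANK is polynomially bounded. For an unsatisfiable CNF $F$, take a short proof of $(\exists x.F,0)$. In the proof of (R2), substitute the same variables $x$ for all oracle answers. Hypothesis (1) becomes trivial, and the conclusion $R^S<0$ is refutable. This gives a short eFrege proof of $\neg F$.

Next, take a deterministic polynomial-space machine deciding a language. On inputs of a given length, encode its configurations by $s$ bits. Let $f$ be the successor function, extended to all $s$-bit strings and fixing halting configurations. We use the usual midpoint formula [16],
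$$\forall w\,\exists c\,\exists m_1\forall b_1\cdots\exists m_s\forall b_s\,\exists t\;.\;f(l_s)=r_s .$$
Here $l_0$ is the initial configuration on input $w$, and $r_0=c$. The pair $(l_j,r_j)$ is $(l_{j-1},m_j)$ if $b_j=0$, and $(m_j,r_{j-1})$ otherwise. The $t$ are Tseitin variables.

By downward induction on $j$, the count of the position that determines $(l_j,r_j)$ is 1 if $f^{2^{s-j}}(l_j)=r_j$, and 0 otherwise. So there is exactly one winning strategy, and its functions for $c$ compute the halting configuration from $w$. In a short Q-RANK proof, $E(0,\cdot)$ provides polynomial-size circuits for these functions. ∎

### 3.2 Simulating Q-MICE

**Theorem 8.** Q-RANK p-simulates Q-MICE and the naive system, when their tautology proofs are in eFrege and their absence of models statements are refuted in eFrege+∀red.

*Proof.* It suffices to treat Q-MICE. Delete the lines that do not contribute to the last one.

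The remaining proof is a tree. Indeed, $\rho$ and $A$ only grow from a conclusion to its premises. Two premises of the same rule assign different values to some universal variable, or different circuits to some existential variable. So no line contributes to both.

By Fact 3, we may equip each composition with a universal strategy $H$ for its statement $\Psi$, together with an eFrege proof that $H$ wins.

For a claim $K=(\Phi|_\rho,A,c)$, call a strategy $S$ of $\Phi$ **$K$-good at $u$** if $\phi(u,S(u))=1$ and $S$ agrees with $A$ at $u$. We construct circuits $E_K,R_K,T_K$, using an index length large enough for all counts in the proof. Their queries and the output of $T_K$ will extend $\rho$. For all $S$, and all $u,v$ extending $\rho$, we maintain two invariants:

- **(I1)** If $i<c$, then $E_K(i,\cdot)$ is $K$-good at $u$, and $R_K^{E_K(i,\cdot)}=i$.
- **(I2)** If $S$ is $K$-good at $T_K^S(v)$, then $R_K^S<c$ and $S(v)=E_K(R_K^S,v)$.

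At the last line these are (R1) and (R2).

*Axiom.* Here $c=2^\ell$, where $\ell$ is the number of table entries, under $\rho$, of the existential variables outside $\mathit{vars}(A)$. Since $c$ is written out, $\ell$ is at most linear in the proof size.

The enumerator follows $A$ and fills these entries with the bits of $i$. The ranker reads them by $\ell$ queries. The tester outputs $v$. The tautology attached to the axiom gives (I1). For (I2), goodness at $v$ gives agreement on $\mathit{vars}(A)$, and all other entries were read from $S$.

*Join on $y$.* Let $K_0,K_1$ be the premises. For $i<c_0c_1$, write $i=i_0+c_0i_1$ with $i_b<c_b$. The enumerator follows $A$ on $\mathit{vars}(A)$. On the other variables it follows $E_{K_b}(i_b,\cdot)$, where $b$ is the value of $y$. This is allowed because $y\in L(e)$ for all $e\notin\mathit{vars}(A)$. Put
$$R_K=R_{K_0}+c_0R_{K_1}.$$
On assignments extending $\rho\cup\{y=b\}$, the strategies $E_K(i,\cdot)$ and $E_{K_b}(i_b,\cdot)$ coincide. All queries of $R_{K_b}$ are of this kind, so (I1) follows.

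The tester computes $w_b=T_{K_b}^S(v[y:=b])$ for both $b$. It outputs $w_0$ if $S$ is not $K$-good there, and $w_1$ otherwise. If $S$ is $K$-good at the output, then it is $K_b$-good at $w_b$ for both $b$. By induction both ranks are in range, and the premise selected by $v$ gives the equality in (I2).

*Composition.* The same construction handles all three forms. Let $K_1,\dots,K_r$ be the premises, first with $r\ge1$, and put $s_j=\sum_{l<j}c_l$. For $s_j\le i<s_j+c_j$, define
$$E_K(i,\cdot)=E_{K_j}(i-s_j,\cdot).$$

The ranker queries $S$ at all the witnesses. At most one $A_j$ agrees with $S$ at all of them. Select this $j$, or $j=1$ if there is none, and output $s_j+R_{K_j}^S$. If $S=E_K(i,\cdot)$ with $i$ in the $j$-th interval, then $S$ agrees with $A_j$ at all witnesses, by (I1) for $K_j$. So $j$ is selected, and (I1) holds for $K$.

The tester selects the same $j$ and proceeds as follows.

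1. For each $l\ne j$, it takes a witness $\alpha_l$ at which $S$ disagrees with $A_l$.
2. It computes $\alpha_j=T_{K_j}^S(v)$.
3. It plays $H$ against $S$, with the first block of $\Psi$ set to $\alpha_1,\dots,\alpha_r$ and the restricted variables set by $\rho$. Each block of moves of $S$ takes one query. Any Tseitin variables of $\Psi$ receive their defined values. Let $w$ be the resulting universal assignment.
4. It outputs $\alpha_j$ if $S$ is not $K$-good there, and $w$ otherwise.

Suppose that $S$ is $K$-good at the output. It is then $K$-good at both $\alpha_j$ and $w$. We claim that it is $K_j$-good at $\alpha_j$.

If not, then $S$ disagrees with $A_l$ at $\alpha_l$ for every $l$, including $l=j$. The play $(w,S(w))$ satisfies $\phi$, $\rho$ and $A$. Whenever $w=\alpha_l$, it disagrees with $A_l$, necessarily on a variable in $D$. Thus it satisfies the whole matrix of $\Psi$, although $H$ wins. This contradiction proves the claim, and (I2) for $K_j$ now gives (I2) for $K$.

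If $r=0$, let $E_K$ and $R_K$ be constant, and let the tester output the play $w$ of $H$ against $S$. No strategy is $K$-good at its $w$, so both invariants hold vacuously.

*Size and eFrege proofs.* Each circuit for a conclusion contains at most one copy of the corresponding circuit for each premise, plus polynomially many gates. As the proof is a tree, the construction takes polynomial time.

Fix an annotated proof and a list $\tau$, and take $S=S_\tau$. For a given line, the invariants quantify universally over $i,u,v$ in front of a polynomial-time predicate. So $S^1_2$ has induction for them along the lines. The steps above use only circuit evaluation, sums of listed numbers, division with remainder, and the truth of the attached tautologies. The last of these follows in $S^1_2$ from the soundness of eFrege.

Hence $S^1_2$ proves that the construction maps every correct annotated tree-like proof to tautologies (R1) and (R2). Let $g$ output their conjunction on such proofs, and the constant 1 on all other inputs. Fact 2 supplies the required eFrege proofs. ∎

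### 3.3 Simulating Expansion

Identify the assignments of a CNF $F$ in $M$ variables with the numbers $a<2^M$. A CLIP+eFrege proof [9] that $F$ has $k$ models consists of a circuit $\xi$ and an eFrege proof of
$$\xi(0)=F(0),\qquad \xi(a+1)=\xi(a)+F(a+1)\quad(a<2^M-1),\qquad \xi(2^M-1)=k.$$
CLIP+eFrege p-simulates MICE [9].

**Theorem 9.** Q-RANK p-simulates ∀Exp+(CLIP+eFrege), and hence ∀Exp+MICE.

*Proof.* Let $F$ be the expansion, so that the numbers $a<2^M$ are the tables of strategies. Put $C(0)=0$ and $C(a+1)=\xi(a)$. Then $C(a+1)=C(a)+F(a)$ and $C(2^M)=k$.

The function $C$ is nondecreasing, since binary search would turn any decrease into a decrease between consecutive arguments. Consequently, distinct models $a$ have distinct values $C(a)$, all below $k$.

Given $i<k$, the enumerator finds by binary search an $a$ with $C(a)\le i<C(a+1)$, and plays the strategy with table $a$. Then $F(a)=1$ and $C(a)=i$. The ranker reads the entire table $a$ of $S$ and outputs $C(a)$. This gives (R1).

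The tester tries all universal assignments and outputs one on which $S$ loses, or $v$ if there is none. In the latter case the table of $S$ is a model of $F$, and (R2) follows from the injectivity of $C$ on models.

The given proof contains the full expansion, so these circuits have polynomial size. The argument uses only the soundness of eFrege, table lookup and binary search. It therefore holds in $S^1_2$, and Fact 2 applies. ∎

## 4 Lower bounds

### 4.1 Genuine Lower Bounds from Primes

The **outer block** of a QBF $G$ is the set $X$ of existential variables with no universal variable to their left. The **spectrum** $\mathrm{Spec}(G)$ is the multiset of nonzero counts $\#(G|_a)$, where $a$ ranges over the assignments to $X$. Its elements sum to $\#G$. For instance, Example 1 gives
$$\mathrm{Spec}(\mathrm{SQ}_n)=\{1,3,5,\dots,2^{n+1}-1\}.$$

We prove the lower bound for an idealised extension of Q-MICE, whose steps need not be efficiently checkable.

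**Definition 10 (Q-MICE\*).** Claims may concern arbitrary QBFs, with arbitrary Boolean functions as matrices and any representation of counts. All rules of Q-MICE are available, and their side conditions need only be true. There are four further rules, stated in terms of residuals.

- **Oracle.** Assert any valid claim whose residual has no universal variable or has an empty outer block.
- **Splitting.** For any function $h$ of the outer block, obtain the count of $Q.\psi$ by adding the counts of $Q.(\psi\wedge h)$ and $Q.(\psi\wedge\neg h)$.
- **Decomposition.** Let $Y_1,Y_2$ partition the existential variables, and let $\psi_j$ depend only on $Y_j$ and the universal variables. Obtain the count of $Q.(\psi_1\wedge\psi_2)$ by multiplying the counts of $Q_1.\psi_1$ and $Q_2.\psi_2$, where $Q_j$ is $Q$ without $Y_{3-j}$.
- **Caching.** Transfer the count of a residual to any residual with the same spectrum.

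The **genuine length** of a proof is the number of lines whose residual has a universal variable.

All four rules are sound. The oracle rule makes propositional counting free, and it also counts any formula beginning with a universal quantifier in one line. Caching covers renaming variables and replacing a matrix by any other with the same winning strategies. Decomposition retains the universal variables in both parts, because deleting even an unused one can change the count.

**Theorem 11.** The genuine length of every Q-MICE\* proof of $(\Phi,\#\Phi)$ is at least the number of distinct odd primes in $\mathrm{Spec}(\Phi)$.

*Proof.* Fix an odd prime $p\in\mathrm{Spec}(\Phi)$. We walk backwards from the last line, keeping $p$ in the spectrum of the current residual $G$. Such a residual has a universal variable, since otherwise its spectrum would consist of ones. We stop in either of two cases.

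1. The outer block of $G$ is empty. The current line then has count exactly $p$.
2. The line is derived by a composition of form (a). Its count is at least $p$, so it has at least $p$ premises.

Suppose that neither case applies. The line does not come from the oracle. It does not come from a join, whose conclusion has an empty outer block. It is not an axiom, because a tautological matrix has only powers of two in its spectrum. For each remaining rule we find a premise with $p$ in its spectrum. Choose $a$ with $\#(G|_a)=p$.

- *Caching.* The premise has the same spectrum.
- *Splitting.* Take the premise whose condition is satisfied by $a$.
- *Decomposition.* The number $p$ is a product of two integers, one from the spectrum of each premise. One of them equals $p$.
- *Composition of form (b) or (c).* Consider the $p$ winning strategies of $G$ that start with $a$. Each follows some $A_j$, and we claim that they all follow the same one. In form (b) there is only one. In form (c), the set $D$ lies in the outer block of $G$ and each $A_j$ is constant on $D$ under $\rho$, so $a$ determines $j$.

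  The residual of premise $j$ has the outer block of $G$ with $D$ removed. Forgetting the functions for $D$ maps our $p$ strategies bijectively to the winning strategies of that residual which start with the rest of $a$. The inverse map restores these functions from $A_j$. So $p$ lies in the spectrum of premise $j$.

Thus every walk stops. Let $r$ be the largest number of premises at a stop of the second kind, with $r=0$ if there is none. The primes whose walks stop in this way are all at most $r$, so there are at most $r$ of them. The $r$ premises are distinct lines of count 1. Their residuals have the same universal variables as that of their conclusion, so they contribute to the genuine length.

Each remaining prime $p$ has a contributing line of count $p$. These lines are distinct from each other and from the lines of count 1. ∎

### 4.2 XOR-PAIRS and Incomparability

Call a model of a CNF **isolated** if flipping any single variable falsifies the CNF. The standard subcube argument for DNF size applies to the original rules of Q-MICE.

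**Proposition 12.** If $F$ has $m$ isolated models, then every Q-MICE proof for $\exists x.F$ has at least $m$ axioms, whatever its side proofs are.

*Proof.* There are no universal variables. Hence there are no joins, and partial strategies are partial assignments. A model that extends the conclusion of a composition extends one of its premises. So every model extends the assignment $A$ of some axiom.

All extensions of such an $A$ are models. If one of them is isolated, then $A$ is a complete assignment, and it covers only that model. ∎

The formula $\text{XOR-PAIRS}_n$ [5] consists of the constraints $z_{ij}=x_i\oplus x_j$ for $i,j\in[n]$.

**Corollary 13.** For $n\ge2$, existentially quantified $\text{XOR-PAIRS}_n$ needs at least $2^n$ lines in Q-MICE. Moreover, neither of Q-MICE and ∀Exp+MICE p-simulates the other.

*Proof.* All $2^n$ models of $\text{XOR-PAIRS}_n$ are isolated. So are the $2^n$ models of $\bigwedge_{i\le n}(x_i\leftrightarrow y_i)$. MICE has polynomial-size proofs for the latter formula: count each conjunct separately, then apply its join rule for disjoint formulas $n-1$ times. The other direction is [8, Theorem 17]. ∎

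## 5 Upper bounds

We return to the formulas of Example 1.

**Lemma 14.** Q-RANK proofs of $(\mathrm{SQ}_n,4^n)$ can be constructed in time polynomial in $n$.

*Proof.* We use indices of $2n+2$ bits and the following circuits.

- The enumerator computes $a=\lfloor\sqrt i\rfloor$ by binary search, and $b=i-a^2$. It plays $x=a$, then $z=b\cdot[u=a]$, and gives $t$ the correct gate values.
- The ranker queries $u=0$ to learn the value $a$ of $x$. It then queries $u=a$ to learn the value $b$ of $z$, and outputs $a^2+b$.
- The tester learns $a$ in the same way. It outputs $a$ if $S$ loses there, and $v$ otherwise.

For $i<4^n$ we have $a<2^n$ and $a^2\le i<(a+1)^2$, so $b\le2a$. The enumerated strategy therefore wins, and its rank is $i$. This is (R1).

For (R2), suppose that $S$ wins at the output of the tester. Then it wins at both $a$ and $v$. Winning at $a$ gives $b\le2a$, so
$$a^2\le R^S<(a+1)^2\le4^n,$$
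and the enumerator recovers $(a,b)$ from $R^S$.

At $v$, the strategy $S$ plays $x=a$, because $x$ depends on no universal variable. If $v=a$, it plays $z=b$ by the definition of $b$. Otherwise it plays $z=0$, because it wins at $v$. Winning at $v$ also determines $t$. Hence $S(v)=E(R^S,v)$.

This argument uses only binary arithmetic and circuit evaluation, so it holds in $S^1_2$ with $n$ in unary. Fact 2 gives the eFrege proofs. ∎

We can now combine the simulations with the two bounds.

**Theorem 15.** Q-RANK p-simulates Q-MICE, ∀Exp+MICE and the naive system, with explicit counts and with side proofs in eFrege and eFrege+∀red. It is exponentially separated from all three by the ∃∀∃ formulas $\mathrm{SQ}_n$, which have $O(n)$ variables and clauses:

1. They have Q-RANK proofs of size polynomial in $n$.
2. Every Q-MICE\* proof for them, and hence every Q-MICE proof with any side proofs and any representation of counts, has genuine length at least $\frac{2^n}{n+1}-1$.
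3. They need size at least $2^n$ in ∀Exp+$\mathcal P$ for every $\mathcal P$, and at least $4^n$ in the naive system.

*Proof.* The simulations are Theorems 8 and 9, and item 1 is Lemma 14.

For item 2, put $m=2^n$ and let $\pi$ be the prime counting function. The spectrum of $\mathrm{SQ}_n$ contains all $\pi(2m)-1$ odd primes below $2m$. Every prime power dividing $\binom{2m}{m}$ is at most $2m$, which gives Chebyshev's estimate
$$2^m\le\binom{2m}{m}\le(2m)^{\pi(2m)}.$$
Hence $\pi(2m)\ge2^n/(n+1)$, and Theorem 11 applies.

Item 3 holds because $\mathrm{SQ}_n$ has $n$ universal variables and $4^n$ winning strategies. ∎

## 6 Discussion and Future Work

Q-RANK lies strictly above the three systems of [8], with the side proofs specified in Theorem 15. Its advantage on $\mathrm{SQ}_n$ persists under both extensions of Q-MICE proposed there, namely decomposition and succinct integers. The line-based rules must account separately for exponentially many prime subcounts, while the rank $a^2+b$ covers them all at once.

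Q-RANK uses binary indices, so its proofs have size at least $\log_2 k$. We do not claim that it simulates versions of Q-MICE in which doubly exponential counts are given by arithmetic circuits. Handling these would seem to require query access to the index as well as to the strategy.

Two further questions are whether the full traces of d4-QBF translate efficiently into Q-RANK, and whether the query circuits can be restricted to a format suitable for practical proof logging.
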